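# DIFFERENTIALLY PRIVATE SEMIDEFINITE PROGRAMS WITH COMMUTING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A packing or covering semidefinite program (SDP) whose constraint matrices commute is a linear program written in another orthonormal basis. When the constraints are private, so is this basis. We determine the cost of protecting it. For $d\times d$ matrices, at constant width and accuracy and inverse-polynomial $\delta$, the optimal number of violated constraints under $(\epsilon,\delta)$-differential privacy is

$$\widetilde\Theta\left(d^{\kappa}/\epsilon\right),\qquad \kappa=\frac{\sqrt{17}-1}{8}=0.3903\ldots$$

Commuting SDPs are therefore polynomially harder than linear programs, yet they admit a polynomial improvement over the best known bound of $\widetilde O(\sqrt d/\epsilon)$. The algorithm, which takes exponential time, is based on a Gaussian field over the common eigenvectors. The lower bound is based on recursively nested fingerprinting codes.

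## 1 INTRODUCTION

Given $d\times d$ matrices $0\preceq A_1,\dots,A_N\preceq\Lambda_{\max}I$, the covering and packing SDPs are

$$\min_{X\succeq0}\{\operatorname{Tr}X:\langle A_i,X\rangle\ge1\ \forall i\},\qquad \max_{X\succeq0}\{\operatorname{Tr}X:\langle A_i,X\rangle\le1\ \forall i\}.$$

In the constraint-private model of Hsu et al. (2014), each $A_i$ belongs to one individual, and a private solver must be allowed to violate some constraints. We call $X\succeq0$ an *$(\alpha,s)$-solution* of the covering problem if $\operatorname{Tr}X\le(1+\alpha)\mathsf{OPT}$ and $\langle A_i,X\rangle\ge1-\alpha$ with at most $s$ exceptions. For packing we require $\operatorname{Tr}X\ge(1-\alpha)\mathsf{OPT}$ and $\langle A_i,X\rangle\le1+\alpha$ with at most $s$ exceptions.

Diagonal matrices give linear programs (LPs), for which $s$ need only depend logarithmically on $d$ (Ene et al., 2026). For general matrices, the best known dependence is $\sqrt d$ (Anonymous, 2027). That work attributes the difficulty to the search space: an LP oracle chooses among $d$ basis vectors, while an SDP oracle faces the whole sphere.

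Commuting constraints lie between these cases. They have a common eigenbasis, so there are again only $d$ candidates, but the candidates depend on the data. Without privacy, one diagonalizes and solves an LP. We ask what happens with privacy: *is an LP in a private basis as easy as an LP, or as hard as an SDP?* It is neither. Throughout,

$$\theta=\frac{1+\sqrt{17}}2,\qquad \theta^2=\theta+4,\qquad \kappa=\frac1\theta .$$

**Theorem 1.1.** *Let $0<\epsilon\le1$, $0<\delta,\beta<1/4$ and $0<\alpha<1$. Let $\Lambda_{\max}$, a target $V$, and an upper bound $N$ on the number of constraints be public. For both packing and covering, there is an algorithm that is $(\epsilon,\delta)$-differentially private on all inputs and has the following guarantee. If the $A_i$ commute and $|V-\mathsf{OPT}|\le\alpha\,\mathsf{OPT}/20<\infty$, then with probability at least $1-\beta$ it returns an $(\alpha,s)$-solution with*

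$$s=\widetilde O\left(\frac{d^{\kappa}\,(\Lambda_{\max}V)^{3/2}}{\alpha^2\epsilon}\right).$$

*Here $\widetilde O$ hides factors polylogarithmic in the parameters.*

**Theorem 1.2.** *There is a constant $c_*>0$ such that the following holds for all large $d$, all $0<\epsilon\le1$, all $\delta\le c_*\epsilon/d$, and some*

$$N\ge \frac{c_*\,d^\kappa}{\epsilon\log^2d}.$$

*For every $(\epsilon,\delta)$-differentially private algorithm, there is a covering instance with $N$ commuting constraints and $\mathsf{OPT}=\Lambda_{\max}=1$ on which it returns a $(1/2,N-1)$-solution with probability at most $1/3$. The same holds for packing, with $\mathsf{OPT}=1$ and $\Lambda_{\max}=10$.*

*Remark 1.1.* The theorems match in $d$ and $\epsilon$ up to logarithmic factors. We do not claim optimality in the width or in $\alpha$. Our algorithm samples from a distribution over all subsets of the constraints, and we leave open whether the exponent $\kappa$ can be attained in polynomial time.

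**Comparison with prior work.** To our knowledge, commuting constraints have not been studied under privacy, so the best available guarantee for them was the general one. At constant width and accuracy the bounds are as follows.

| Constraints | Violated constraints | Reference |
|---|---|---|
| Diagonal in a public basis | $\widetilde O(1/\epsilon)$ | Ene et al. (2026) |
| Commuting | $\widetilde\Theta(d^{0.3903\ldots}/\epsilon)$ | This paper |
| Arbitrary | $\widetilde O(\sqrt d/\epsilon)$ | Anonymous (2027) |
| Arbitrary, covering only | $\widetilde O(d/\epsilon)$ | Song et al. (2025) |

The first three upper bounds have the same polynomial dependence on the width and on $\alpha$. Our proofs also show that $\widetilde\Theta(d^\kappa/\epsilon)$ is the optimal additive error for maximizing $y^\top(\sum_iA_i)y$ over unit vectors, when the matrices $0\preceq A_i\preceq I$ commute. Without commutativity this problem requires error $\widetilde\Omega(\sqrt d)$ at constant $\epsilon$ (Dwork et al., 2014).

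### 1.1 Our technique

In a common eigenbasis, the input is a table with one row per constraint and one column per eigenvector. The exponential mechanism can select the index of a good column, but the corresponding eigenvector cannot be released. The basis is determined only up to rotations within each class of identical columns. We show that protecting it amounts to making the output invariant under these rotations. The task is then to spread the output over columns that are near the selected one in Hamming distance.

Our algorithm does this with a Gaussian vector whose coordinates have different variances. The profile of variances has radius about $L$, and it is protected by noise that is smooth at a smaller scale $\ell$. Ignoring logarithms, this is private under two conditions:

- The ball of radius $L$ contains at most $L^3/\ell$ columns.
- The ball can be covered by $L\ell$ balls of radius $\ell$.

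If the covering condition fails, then some small ball contains few columns, and we recurse into it.

The lower bound builds a table on which a private output must have nearly constant variance. To equalize the variances of two columns at distance $L$, it adds about $L^3/\ell$ columns of $L\ell$ different types. Each type must then be equalized with a column at distance at most $\ell$.

Both arguments lead to the recurrence

$$v(L)\approx\min_\ell\left\{L^3/\ell+L\ell\,v(\ell)\right\}.$$

Its solution is $v(L)=L^\theta$, attained at $\ell=L^{3-\theta}$.

### 1.2 Related Work

**Private conic programming.** We use the dense multiplicative weights update (MWU) reduction of Anonymous (2027), which extends Hsu et al. (2014) and Ene et al. (2026), and we replace its oracle. Chu & Zhang (2026) give an efficient solver for general SDP feasibility with $\widetilde O(d^3/\epsilon)$ violations and logarithmic dependence on the accuracy. Their lower bound needs inverse-polynomial slack.

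**Private spectral estimation.** A subspace that exactly contains the data can be learned at a cost independent of the ambient dimension (Singhal & Steinke, 2021). Theorem 1.2 shows that exact commutativity gives no such guarantee. Gaussian samples with a stable covariance were shown to be private by Blocki et al. (2012) and Alabi et al. (2023), and our last step uses this idea. Our selection of low-influence rows is related to stable outlier removal (Brown et al., 2023) and to mechanisms that evaluate monotone functions on subsets of the data (Fang et al., 2022; Linder et al., 2025).

**Fingerprinting.** Bun et al. (2014) showed how fingerprinting codes yield privacy lower bounds. Our construction places a code of Tardos (2008) on every step of the staircase code of Boneh & Shaw (1998), and then recurses. Padding and symmetrization of codes appear in Dwork et al. (2014) and Peter et al. (2024). A different recursive construction appears in Bun et al. (2015).

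## 2 PRELIMINARIES

**Notation.** We assume $d\ge2$ and write $\|x\|_Q=(x^\top Qx)^{1/2}$. The notation $a\in e^{\pm\tau}b$ means $e^{-\tau}b\le a\le e^\tau b$.

A *table* $D$ is a finite multiset of rows $a_i\in[0,1]^d$. For $S\subseteq D$ and columns $j,k\in[d]$, let

$$\rho_S(j,k)=|\{i\in S:a_{ij}\ne a_{ik}\}|,\qquad B(c,r)=\{j:\rho_D(j,c)\le r\}.$$

The *atoms* of $S$ are the classes of columns at $\rho_S$-distance zero. Let $\Pi_S$ be the orthogonal projection that averages a vector over each atom of $S$. Refining a partition increases its projection in the PSD order.

**Differential privacy.** Inputs are neighbors if they differ by the addition of one constraint or row. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in\mathcal O]\le e^\epsilon\Pr[\mathcal M(D')\in\mathcal O]+\delta$ for all neighbors and all events.

We use composition and group privacy (Dwork & Roth, 2014), together with two further facts.

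- The $\epsilon$-DP exponential mechanism on $k$ candidates, with scores of sensitivity $\sigma$, comes within $(2\sigma/\epsilon)\log(k/\beta)$ of the best score with probability $1-\beta$ (McSherry & Talwar, 2007).
- Keeping each row independently with probability $p$ turns an $(\epsilon,\delta)$-DP algorithm into a $(p(e^\epsilon-1),p\delta)$-DP algorithm (Balle et al., 2018).

**Dense MWU.** We state the reduction for $\Lambda_{\max}=1$. Its proof uses $N$ only as an upper bound on the number of constraints.

**Theorem 2.1** (Anonymous, 2027, Theorem 3.1 and Lemma E.2). *Suppose there are more than $s$ and at most $N$ constraints. Dense MWU runs for $T=\lceil20V\log N/\alpha^2\rceil$ rounds. Each round forms a probability vector $p$ with $p_i\le1/s$ and requests a unit vector $y_t$. Given the same earlier vectors, $p$ changes by at most $2/s$ in $\ell_1$ between neighbors. The output is $\frac VT\sum_ty_ty_t^\top$.*

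*Suppose $|V-\mathsf{OPT}|\le\alpha\,\mathsf{OPT}/20<\infty$. If in every round $y_t^\top(\sum_ip_iA_i)y_t$ is within $\alpha/(20V)$ of the largest eigenvalue of $\sum_ip_iA_i$ for covering, or the smallest for packing, then the output is an $(\alpha,s)$-solution.*

**Fingerprinting codes.** A binary word is *consistent* with a binary matrix if it agrees with the matrix on every constant column.

**Theorem 2.2** (Tardos, 2008). *For $\ell\ge1$, $0<\xi<1/2$ and any length $b\ge C\ell^2\log(\ell/\xi)$, there are a random matrix $Z\in\{0,1\}^{\ell\times b}$ and a jointly distributed map $\mathsf{Trace}:\{0,1\}^b\to[\ell]\cup\{\bot\}$ with the following properties.*

1. *A word computed from $Z$ and independent randomness is both consistent with $Z$ and traced to $\bot$ with probability at most $\xi$.*
2. *If the computation does not read row $i$, the word is traced to $i$ with probability at most $\xi$.*

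## 3 FROM COMMUTING MATRICES TO TABLES

We first isolate the property that lets an algorithm compute in a private basis.

**Definition 3.1.** A random vector in $\mathbb R^d$ is *$D$-isotropic* if its law is invariant under every orthogonal map that acts separately on the coordinates of each atom of $D$.

**Definition 3.2.** An *$(r,\beta)$-blur* takes a table $D$ and a column $c$. It returns a $D$-isotropic unit vector $u$ such that, with probability at least $1-\beta$,

$$\sum_{j\notin B(c,r)}u_j^2\le\beta .$$

Its privacy is measured with respect to $D$, for each fixed $c$.

> **Algorithm 1: Spectral Oracle for Commuting Matrices**
>
> **Input:** at most $N$ commuting matrices $0\preceq A_i\preceq I$, and weights $\omega_i\in[0,1]$.
>
> 1. Take any common orthonormal eigenbasis, order it uniformly at random, and call the resulting matrix $U$. Let $D$ have rows $a_i=\operatorname{diag}(U^\top A_iU)$.
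> 2. Select $c$ by the $\epsilon$-DP exponential mechanism with scores $h_j=\sum_i\omega_ia_{ij}$. For the smallest eigenvalue, use $-h_j$.
> 3. Run a blur on $(D,c)$ to obtain $u$, and output $y=Uu$.

**Lemma 3.1.** *Suppose the weights change by at most $2$ in $\ell_1$ between neighbors, and Step 3 uses an $(\epsilon,\delta)$-DP $(r,\beta)$-blur. Then Algorithm 1 is $(2\epsilon,\delta)$-DP on commuting inputs. With probability at least $1-2\beta$, the value $y^\top(\sum_i\omega_iA_i)y$ is within*

$$r+\beta N+(4/\epsilon)\log(d/\beta)$$

*of the required extreme eigenvalue.*

*Proof.* Two common eigenbases differ by a permutation and by orthogonal maps inside the joint eigenspaces. The random ordering absorbs the permutation. The orthogonal maps preserve the table and act inside its atoms, so isotropy absorbs them. Hence the law of $y$ does not depend on the basis chosen.

For neighboring inputs, we may therefore analyze both executions using an eigenbasis of the larger input. With $U$ fixed, the two tables are neighbors, and privacy follows by composition.

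The numbers $h_j\in[0,N]$ are the eigenvalues of $\sum_i\omega_iA_i$, and $|h_j-h_c|\le\rho_D(j,c)$. If the blur succeeds, the value $\sum_ju_j^2h_j$ is within $r+\beta N$ of $h_c$. The exponential mechanism contributes the remaining term. □

The next lemma extends privacy to all inputs. It is the folklore stability property of greedy matching.

**Lemma 3.2.** *There is a randomized map from inputs to commuting sub-multisets that fixes commuting inputs. Its outputs on neighbors can be coupled to be neighbors.*

*Proof.* Give the matrices independent uniform priorities, shared between the two executions. Process the noncommuting pairs in the induced lexicographic order, and delete a pair if both members are still present. The survivors commute.

The two executions always differ by exactly one matrix. Indeed, they act differently only when one deletes its extra matrix together with a shared matrix. The shared matrix then becomes the extra matrix of the other execution. □

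## 4 PRIVATE BLURRING VIA A GAUSSIAN FIELD

**Theorem 4.1.** *For $0<\epsilon\le1$ and $0<\delta,\beta<1/4$, there is an $(\epsilon,\delta)$-DP $(r,\beta)$-blur with*

$$r=\frac{d^\kappa}{\epsilon}\,\log^{O(1)}\frac d{\delta\beta}.$$

We first obtain a constant privacy parameter and then subsample. Let $\lambda=\lceil C_0\log(d/(\delta\beta))\rceil$ for a large constant $C_0$. Implicit constants below do not depend on $C_0$, and we do not optimize powers of $\lambda$.

A quantity is *negligible* if it is at most $(d\lambda)^{O(1)}e^{-\Omega(\lambda)}$. For two laws, write $\mu\approx\mu'$ if $\mu(\mathcal O)\le O(1)\mu'(\mathcal O)+\text{negligible}$ for every event, and conversely. This relation can be chained or adaptively composed a constant number of times.

### 4.1 Definition of the field

Fix a column $c$ and scales $L,\ell$ with $2\le\ell\le L/\lambda^2$. Put $K=L\ell/\lambda^{20}$.

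**Definition 4.1.** The triple $(c,L,\ell)$ is *regular* for $D$ if

- (a) $|B(c,L)|\le KL^2/\ell^2$, and
- (b) $B(c,\lambda L)$ can be covered by at most $K$ balls of radius $\ell/32$.

Regularity implies $K\ge1$. The following definitions apply whether or not the triple is regular.

For $S\subseteq D$, let $\tilde S$ contain each row of $S$ independently with probability $1/\ell$. Define

$$P_S=\mathbb E\,\Pi_{\tilde S},\qquad w_j=\frac{e^{\rho_D(j,c)/L}}d,\qquad \Delta=\operatorname{diag}\big((1+w_j)^{-1/2}\big),\qquad R=\Delta P_S\Delta .$$

The matrix $P_S$ averages over columns at distance about $\ell$, and $\Delta$ suppresses columns far from $c$. Next set

$$E=(I-R)^{-1},\qquad v=REe_c=(E-I)e_c,\qquad \Gamma=v_c,$$

$$m=\lambda v/\Gamma,\qquad Q=I-R^\lambda,\qquad F=-\log\det Q .$$

Our field is $\mathcal N(m,Q^{-1})$. Its mean satisfies $m_c=\lambda$. We select $S$ using the potential

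$$\Psi_D(S)=\frac L{\lambda^2}\left(\frac FK+\log(2d\,\Gamma)\right).$$

Since $0\preceq R\preceq\Delta^2\preceq\frac d{d+1}I$ and $(P_S)_{cc}\ge1/d$, we have

$$I-\Delta^2\preceq I-R\preceq Q\preceq\lambda(I-R),\qquad \frac I{d+1}\preceq Q\preceq I, \tag{1}$$

$$\frac1{2d}\le R_{cc}\le\Gamma\le d,\qquad \|v\|_{I-R}^2=e_c^\top R^2Ee_c\le\Gamma. \tag{2}$$

### 4.2 Algorithm

> **Algorithm 2: Blur with Constant Privacy Parameter**
>
> **Input:** a table $D$ and a column $c_0$.
>
> Let $x_0=d^\kappa$, $x_{t+1}=x_t^{3-\theta}/\lambda^4$, and $L_t=\lambda^{30}x_t$.
>
> **Phase 1 (choose a scale).** For $t=0,1,\dots$:
>
> - If $x_{t+1}<1$, stop.
> - Let $r_j$ be the least radius with $|B(j,r_j)|>x_{t+1}^\theta$.
> - Give column $j$ the score $\min\{r_j-2\lambda L_{t+1},\ 2\lambda L_t-\rho_D(j,c_t)\}$. Give an extra symbol $\bot$ the score $\lambda^3$.
> - Run the $(1/\lambda)$-DP exponential mechanism. Stop if it returns $\bot$. Otherwise call its answer $c_{t+1}$.
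>
> On stopping, set $c=c_t$, $L=L_t$ and $\ell=192\lambda L_{t+1}$.
>
> **Phase 2 (choose rows).** Sample $S\subseteq D$ with probability proportional to $e^{-\Psi_D(S)}$. Form $(m,Q)$.
>
> **Phase 3 (sample).** Independently for $k\in[\lambda]$, draw $g^k\sim\mathcal N(m,Q^{-1})$ and set $\phi^k=g^k-Q(g^k-m)$. Draw independent $z_j\sim\mathcal N(0,e^{\psi_j})$, where $\psi_j=\sum_k|\phi_j^k|$.
>
> **Output** $u=z/\|z\|_2$.

The output is always $D$-isotropic. Each $\phi^k=m+R^\lambda(g^k-m)$ lies in the range of $R$, and every vector in that range is constant on the atoms of $D$. Hence so are the variances of $z$.

### 4.3 Analysis

We begin with Phase 1, where the exponent arises.

**Lemma 4.1.** *Phase 1 is $(1,0)$-DP. Except with negligible probability, its output is regular for $D$ and satisfies $\rho_D(c,c_0)\le4\lambda L_0$.*

*Proof.* Adding a row changes every distance, and thus every score, by at most one. There are at most $\lambda$ rounds, since $x_{t+1}\le x_t/\lambda^4$ when $x_t\ge1$. This proves privacy.

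Except with negligible probability, every selection has error less than $\lambda^3$. A selected column then has positive score. Starting from $x_0^\theta=d$, induction gives

$$|B(c_t,2\lambda L_t)|\le x_t^\theta,\qquad \rho_D(c_{t+1},c_t)\le2\lambda L_t. \tag{3}$$

Summing the second inequality bounds $\rho_D(c,c_0)$.

Suppose the loop stops at $t$. We claim that every $j\in B(c,\lambda L)$ has $|B(j,3\lambda L_{t+1})|>x_{t+1}^\theta$. This is immediate if $x_{t+1}<1$. Otherwise $\bot$ was selected, so all scores are at most $2\lambda^3$. The second entry in the score of $j$ is at least $\lambda L>2\lambda^3$. Therefore $r_j\le2\lambda L_{t+1}+2\lambda^3\le3\lambda L_{t+1}$, as claimed.

Take a maximal subset of $B(c,\lambda L)$ with pairwise distances greater than $6\lambda L_{t+1}=\ell/32$. It gives a cover of radius $\ell/32$. The balls of half that radius around its points are disjoint and lie in $B(c,2\lambda L)$. Writing $x=x_t\ge1$, its size is at most

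$$(x_t/x_{t+1})^\theta=\lambda^{4\theta}x^{\theta(\theta-2)}=\lambda^{4\theta}x^{4-\theta}.$$

The last equality uses $\theta^2=\theta+4$. Our parameters are

$$L=\lambda^{30}x,\qquad \ell=192\lambda^{27}x^{3-\theta},\qquad K=192\lambda^{37}x^{4-\theta},\qquad \frac{KL^2}{\ell^2}=\frac{\lambda^{43}x^\theta}{192}.$$

They always satisfy $2\le\ell\le L/\lambda^2$. The cover gives condition (b), and (3) gives condition (a). □

Condition (b) limits the effective rank of $R$.

**Lemma 4.2.** *If the triple is regular, then every $S\subseteq D$ satisfies $\operatorname{Tr}R^\lambda\le2K$ and $0\le\Psi_D(S)\le2L/\lambda$. The trace bound remains true if the $w_j$ are increased.*

*Proof.* Partition $B(c,\lambda L)$ into at most $K$ groups, each within distance $\ell/32$ of a center. Let $x$ be a unit vector for which $\Delta x$ sums to zero on every group. Write $\Delta x=y+y'$, with $y$ supported inside the ball and $y'$ outside it. Then $\|y\|_2\le1$ and $\|y'\|_2^2\le de^{-\lambda}$.

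For a group $G$, let $G'$ consist of the columns that $\tilde S$ separates from the center. Each column belongs to $G'$ with probability at most $1/32$. Consider the partition whose parts are the sets $G\setminus G'$ and singletons for all other columns. It refines the atoms of $\tilde S$, so its projection $\Pi'$ dominates $\Pi_{\tilde S}$.

If $|G'|\le|G|/2$, the zero-sum condition shows that the contribution of $G$ to $\|\Pi'y\|_2^2$ is

$$\|y_{G'}\|_2^2+\frac{\big(\sum_{j\in G'}y_j\big)^2}{|G\setminus G'|}\le2\|y_{G'}\|_2^2 .$$

The other case has probability at most $1/16$ and contributes at most $\|y_G\|_2^2$. Taking expectations gives $y^\top P_Sy\le1/8$. Hence $x^\top Rx\le1/4+2de^{-\lambda}\le1/2$.

We imposed at most $K$ linear conditions on $x$, so at most $K$ eigenvalues of $R$ exceed $1/2$. Thus $\operatorname{Tr}R^\lambda\le K+d2^{-\lambda}\le2K$. This argument used only upper bounds on the entries of $\Delta$.

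Finally, $-\log(1-a)\le2a\log(d+1)$ for $0\le a\le d/(d+1)$. Therefore $0\le F\le\lambda K$, and (2) gives the bound on $\Psi_D$. □

Condition (a) controls the normalization of the mean.

**Lemma 4.3.** *If the triple is regular, then except with negligible probability Phase 2 selects a set $S$ with*

$$1/\Gamma=O(\lambda^2K). \tag{4}$$

*Proof.* By Lemma 4.2, the law of $S$ has density at most $e^{2L/\lambda}$ relative to a uniformly random subset of $D$. By Hoeffding's inequality, except with probability $de^{2L/\lambda-L/8}$, every $j\notin B(c,L)$ has $\rho_S(j,c)\ge L/4$. This failure probability is negligible because $L\ge\lambda^2$. Fix such an $S$ and put

$$f_j=\max\{0,\,1-4\rho_S(j,c)/L\}.$$

The vector $f$ is supported in $B(c,L)$.

Except with probability $d^2e^{-\lambda}$, all atoms of $\tilde S$ have $\rho_S$-diameter at most $\lambda\ell$. Then $f$ varies by at most $4\lambda\ell/L$ on each atom. Approximating $f$ by its minimum on each atom causes no error outside its support. Hence

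$$\|f-\Pi_{\tilde S}f\|_2^2\le|B(c,L)|\,(4\lambda\ell/L)^2\le16\lambda^2K .$$

Taking expectations gives $f^\top(I-P_S)f=O(\lambda^2K)$. The bound on the variation also gives $(P_Sf)_c\ge1/2$.

For $x=\Delta^{-1}f$, we obtain

$$x^\top(I-R)x=f^\top(I-P_S)f+\sum_jw_jf_j^2=O(\lambda^2K),\qquad e_c^\top Rx\ge1/4,$$

where we used $w_j\le e/d$ on $B(c,L)$. By Cauchy–Schwarz,

$$(e_c^\top Rx)^2\le(e_c^\top REe_c)\,\big(x^\top R(I-R)x\big)\le\Gamma\,x^\top(I-R)x ,$$

which proves (4). □

To compare two fields, we join them by a path $(m_t,Q_t)$ with $0\prec Q_t\preceq I$. The *length* of the path is

$$\int\Big(\|Q^{-1/2}\dot QQ^{-1/2}\|_F+\|\dot m\|_Q\Big)\,dt .$$

**Lemma 4.4.** *If $(m,Q)$ and $(m',Q')$ are joined by a path of length at most $\lambda^{-3}$, then the corresponding output laws of Phase 3 satisfy $\approx$.*

*Proof.* First consider any two Gaussians whose means and precision matrices satisfy

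$$\eta:=\|Q^{-1/2}(Q'-Q)Q^{-1/2}\|_F+\|m'-m\|_Q\le1/\lambda. \tag{5}$$

Under either law, the log-likelihood ratio is a quadratic polynomial in standard Gaussians, with mean $O(\eta^2)$ and standard deviation $O(\eta)$. Such polynomials have subexponential tails. The ratio therefore exceeds one in absolute value with negligible probability, and the two laws satisfy $\approx$.

Along the given path, integrating $\frac{d}{dt}\log(x^\top Q_tx)$ shows that $Q/2\preceq Q_t\preceq2Q$. Its endpoints thus have $\eta=O(\lambda^{-3})$. Taking $\lambda$ independent copies multiplies $\eta$ by $\sqrt\lambda$, so (5) applies to the laws of $(g^1,\dots,g^\lambda)$.

For a common value of $g$, the two versions of $\phi$ differ by

$$-(Q'-Q)(g-m)+Q'(m'-m).$$

Since $Q,Q'\preceq I$, we have $\|(Q'-Q)Q^{-1/2}\|_F\le\eta$ and $\|Q'(m'-m)\|_2=O(\eta)$. By Gaussian concentration, the difference has norm $O(\eta\sqrt\lambda)$ except with negligible probability. Summing over the copies gives $\|\psi-\psi'\|_2=O(\lambda^{-3/2})$. Then (5) applies to the conditional laws of $z$, and composition finishes the proof. □

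We can now prove the main privacy statement. A single row may have a large effect on the field, but Phase 2 almost never keeps such a row.

**Lemma 4.5.** *Let $D'=D\cup\{i\}$, and fix a triple that is regular for $D$. The output laws of Phases 2 and 3 on $D$ and $D'$ satisfy $\approx$.*

*Proof.* Fix $S\subseteq D$. We compare the fields of $(D,S)$, $(D',S)$ and $(D',S\cup\{i\})$.

**Step 1: changing $D$ to $D'$.** Let $b_j=\mathbf 1[a_{ij}\ne a_{ic}]$, and replace $\rho_D(j,c)$ by $\rho_D(j,c)+tb_j$ for $t\in[0,1]$. Then

$$\dot R=JR+RJ,\qquad J=-\frac1{2L}\operatorname{diag}(b)\,(I-\Delta^2).$$

We have $Je_c=0$, and (1) gives $0\preceq-J\preceq(I-R)/(2L)$. In particular, $Y=Q^{-1/2}JQ^{-1/2}$ has operator norm at most $1/(2L)$.

The matrix $-Q^{-1/2}\dot QQ^{-1/2}$ is a sum of $2\lambda$ terms of the form $R^aYR^{\lambda-a}$, and its trace is $\dot F$. In each term, one exponent is at least $\lambda/2$. Lemma 4.2 gives

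$$\|Q^{-1/2}\dot QQ^{-1/2}\|_F\le\lambda\sqrt{2K}/L,\qquad |\dot F|\le2\lambda K/L. \tag{6}$$

Using $Ee_c=e_c+v$ and $Je_c=0$, we compute

$$\dot v=E\dot REe_c=E(I+R)Jv,\qquad \dot\Gamma=2v^\top Jv .$$

The operator norm of $E^{1/2}JE^{1/2}$ is at most $1/(2L)$. So (1) and (2) imply

$$\|\dot v\|_{I-R}\le\frac{\sqrt\Gamma}L,\qquad |\dot\Gamma|\le\frac\Gamma L,\qquad \|\dot m\|_Q\le\frac{2\lambda^{3/2}}{L\sqrt\Gamma}. \tag{7}$$

By (6) and (7), every $S\subseteq D$ satisfies

$$|\Psi_{D'}(S)-\Psi_D(S)|\le1. \tag{8}$$

If (4) holds at the start of this path, it holds throughout. The path then has length $O(\lambda^{5/2}\sqrt K/L)=O(\lambda^{-7})$.

**Step 2: adding $i$ to $S$.** Keep the matrix $\Delta$ of $D'$, and let $P_t=(1-t)P_S+tP_{S\cup\{i\}}$. We have

$$0\preceq P_{S\cup\{i\}}-P_S=\frac1\ell\,\mathbb E\big(\Pi_{\tilde S\cup\{i\}}-\Pi_{\tilde S}\big)\preceq\frac1\ell(I-P_S).$$

Since $\ell\ge2$, this implies $I-P_t\succeq(I-P_S)/2$, and hence

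$$0\preceq\dot R\preceq\frac2\ell(I-R). \tag{9}$$

Now put $Y=Q^{-1/2}\dot RQ^{-1/2}$, so that $0\preceq Y\preceq(2/\ell)I$. Then

$$-Q^{-1/2}\dot QQ^{-1/2}=\sum_{a=0}^{\lambda-1}R^aYR^{\lambda-1-a},\qquad \dot F=\lambda\operatorname{Tr}(R^{\lambda-1}Y)\ge0 .$$

Each summand has Frobenius norm at most $\|YR^{(\lambda-1)/2}\|_F$. Since $Y^2\preceq(2/\ell)Y$,

$$\|Q^{-1/2}\dot QQ^{-1/2}\|_F\le\sqrt{2\lambda\dot F/\ell}. \tag{10}$$

For the mean, $\dot v=E\dot REe_c$ and $\dot\Gamma=e_c^\top E\dot REe_c\ge0$. Inequality (9) implies $\dot RE\dot R\preceq(2/\ell)\dot R$, so $\|\dot v\|_{I-R}^2\le2\dot\Gamma/\ell$. Therefore

$$\|\dot m\|_Q\le\frac{\lambda^{3/2}}{\sqrt\Gamma}\left(\sqrt{\frac{2\dot\Gamma}{\ell\,\Gamma}}+\frac{\dot\Gamma}\Gamma\right). \tag{11}$$

Let $\gamma(S)=\Psi_{D'}(S\cup\{i\})-\Psi_{D'}(S)$. Both $F$ and $\Gamma$ are nondecreasing along the path, so $\gamma(S)\ge0$.

Suppose that $\gamma(S)\le\lambda$ and that (4) holds. Then $F$ increases by at most $\lambda^3K/L$, and $\log\Gamma$ increases by at most $\lambda^3/L$. Integrating (10) and (11) with Cauchy–Schwarz, and using $\ell\le L$, bounds the length by

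$$O\left(\lambda^{11/2}\sqrt{K/(L\ell)}\right)=O(\lambda^{-9/2}).$$

**Step 3: averaging over $S$.** Let $S'$ be the set selected on input $D'$. The unnormalized probability that $S'\setminus\{i\}=S$ is

$$e^{-\Psi_{D'}(S)}\big(1+e^{-\gamma(S)}\big).$$

By (8) and $\gamma\ge0$, the law of $S'\setminus\{i\}$ is within a factor $2e^2$ of the law of the set selected on $D$. By Lemma 4.3, both laws give negligible mass to the sets for which $(D,S)$ violates (4).

Condition on any other $S$. If $i\notin S'$, Step 1 and Lemma 4.4 compare the outputs. If $i\in S'$ and $\gamma(S)\le\lambda$, we concatenate the two paths and apply Lemma 4.4. If $\gamma(S)>\lambda$, the conditional probability of $i\in S'$ is at most $e^{-\lambda}$. Averaging over $S$ proves the lemma. □

*Proof of Theorem 4.1.* **Privacy.** Let $D'=D\cup\{i\}$. By Lemma 4.1, the triple selected on $D$ is regular for $D$ except with negligible probability. Because Phase 1 is $(1,0)$-DP, the triple selected on $D'$ is also regular for $D$ except with negligible probability. By Lemma 4.5 and composition, Algorithm 2 is $(O(1),\text{negligible})$-DP.

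**Utility.** Each $\phi_c^k$ equals $\lambda$ plus a centered Gaussian. Hence $\psi_c\ge\lambda$ except with probability $2^{-\lambda}$.

Also, $\phi^k=Ry^k$, where $y^k=\lambda Ee_c/\Gamma+R^{\lambda-1}(g^k-m)$. By (1) and (2), $\|y^k\|_2\le(d\lambda)^{O(1)}$ except with negligible probability. For $j\notin B(c,\lambda L)$ we then have

$$|\phi_j^k|\le\Delta_{jj}\|y^k\|_2\le\sqrt d\,e^{-\lambda/2}\|y^k\|_2,$$

so $\psi_j\le1$. Except with negligible probability, $z_c^2\ge e^{\lambda/2}$ and the squared norm of $z$ outside this ball is $O(d\lambda)$. By Lemma 4.1, $u$ then has negligible mass outside $B(c_0,r_1)$, where $r_1=5\lambda^{31}d^\kappa$.

**Subsampling.** Run Algorithm 2 after keeping each row with probability $p=\Theta(\epsilon)$, with a constant small enough to give privacy parameter $\epsilon$. The atoms of $D$ refine those of the subsample, so the output remains $D$-isotropic. By a Chernoff bound, except with probability $de^{-r_1/4}$, every column outside $B(c_0,2r_1/p)$ is at distance more than $r_1$ from $c_0$ in the subsample. Take $r=2r_1/p$, and choose $C_0$ so that the negligible terms sum to at most $\delta\beta$. □

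## 5 PROOF OF THEOREM 1.1

*Proof.* Rescale so that $\Lambda_{\max}=1$. The target becomes $W=\Lambda_{\max}V$. If the budget $s$ chosen below is at least $N$, output $WI/d$.

Otherwise apply Lemma 3.2, and append $s+1$ public constraints, equal to $I$ for covering and $0$ for packing. These commute with everything and do not change the optimum of a nonempty instance. There are now more than $s$ and at most $2N$ constraints.

Run dense MWU for $T=\lceil20W\log(2N)/\alpha^2\rceil$ rounds. In each round, use Algorithm 1 with weights $\omega_i=sp_i$ and the blur of Theorem 4.1. Use the parameters

$$\epsilon_0=\frac{\epsilon}{8\sqrt{T\log(2/\delta)}},\qquad \delta_0=\frac\delta{2T},\qquad \beta_0=\frac\beta{2NT}.$$

Theorem 2.1 shows that the weights meet the hypothesis of Lemma 3.1. By advanced composition, the procedure is $(\epsilon,\delta)$-DP on commuting inputs. Lemma 3.2 extends this to all inputs.

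A commuting input is not changed by Lemma 3.2. With probability at least $1-\beta$, all oracle calls have error $\widetilde O(d^\kappa/(s\epsilon_0))$ for the matrix $\sum_ip_iA_i$. This is at most $\alpha/(20W)$ for a suitable

$$s=\widetilde O\left(\frac{d^\kappa W}{\alpha\epsilon_0}\right)=\widetilde O\left(\frac{d^\kappa W^{3/2}}{\alpha^2\epsilon}\right).$$

Here $W=\Omega(1)$ because the rescaled optimum is at least one. Theorem 2.1 completes the proof. □

Taking $\omega_i=1$ in a single oracle call gives the eigenvector upper bound stated in the introduction.

## 6 PROOF OF THEOREM 1.2

In this section $\lambda=\lceil C_1\log d\rceil$ for a large constant $C_1$. Tables are binary and have $n$ rows, where $n$ is a power of two.

### 6.1 The hard table

The *pattern* of a column is its vector of entries in $\{0,1\}^n$. A *block* is a designated set of columns with a common pattern.

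Let $x,y$ be patterns that agree outside an interval $\mathcal I$ of $L$ rows, where $L$ is a power of two. The following procedure adds columns that force a private algorithm to treat $x$ and $y$ alike.

> **Procedure** $\mathsf{Tie}(x,y,\mathcal I)$
>
> 1. Let $\ell$ be the largest power of two not exceeding $\max\{1,L^{3-\theta}/\lambda\}$. Split $\mathcal I$ into $k=L/\ell$ intervals $\mathcal I_1,\dots,\mathcal I_k$ of length $\ell$.
> 2. For $0\le t\le k$, let the *hub* $h_t$ agree with $y$ on $\mathcal I_1\cup\dots\cup\mathcal I_t$ and with $x$ elsewhere.
> 3. For each $t\in[k]$, draw an independent code $Z$ from Theorem 2.2, with rows indexed by $\mathcal I_t$, length $\lambda\ell^2$, and $\xi=d^{-2}$. For each code column $b$, let the *probe* $\pi_{t,b}$ agree with $h_t$ on $\{i\in\mathcal I_t:Z_{ib}=1\}$ and with $h_{t-1}$ elsewhere.
> 4. Add a block of $\lambda^3k^2$ columns for each hub and each probe.
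> 5. If $\ell>1$, call $\mathsf{Tie}(h_{t-1},\pi_{t,b},\mathcal I_t)$ for every probe.

The positions and sizes of the blocks are deterministic. Every pattern is formed by choosing between two earlier patterns row by row. Therefore *row $i$ of a code affects only row $i$ of the table*.

**Lemma 6.1.** *A call on $L$ rows adds at most $12\lambda^5L^\theta$ columns, including its recursive calls.*

*Proof.* Since $\ell\ge L^{3-\theta}/(2\lambda)$, Step 4 adds

$$(k+1+k\lambda\ell^2)\,\lambda^3k^2\le3\lambda^4L^3/\ell\le6\lambda^5L^\theta$$

columns. If $\ell>1$, then $\ell\le L^{3-\theta}/\lambda$ and there are $\lambda L\ell$ recursive calls. By induction, they add at most

$$12\lambda^6L\ell^{1+\theta}\le12\lambda^{5-\theta}L^{1+(3-\theta)(1+\theta)}=12\lambda^{5-\theta}L^\theta\le6\lambda^5L^\theta$$

columns. The equality again uses $\theta^2=\theta+4$. □

Let $n$ be the largest power of two with $12\lambda^5n^\theta\le d/100$. Since $5\kappa<2$, we have $n=\Omega(d^\kappa/\log^2d)$. Run $\mathsf{Tie}(\mathbf0,\mathbf1,[n])$, and let $G$ be the set of columns it creates. Complete the table to $d$ columns using the zero pattern.

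### 6.2 Private isotropic outputs are flat

**Lemma 6.2.** *Suppose an algorithm returns a $D$-isotropic unit vector $u$ on every table $D$ and is $(2,\delta')$-DP under replacement of a row. On the random table above,*

$$\mathbb E\sum_{j\in G}u_j^2\le\frac2{99}+\frac{10}d+d\delta' .$$

*Proof.* For a pattern $x$ that occurs in the table, let $\nu(x)$ be the average of $u_j^2$ over its whole atom. For a block, let $\hat\nu$ be the average over that block alone.

Given the table and the norms of $u$ on its atoms, the restriction of $u$ to each atom is uniform on a sphere. For a block created by a call with parameter $k$, put $\tau=1/(\lambda k)$. The block has $\lambda/\tau^2$ columns. Concentration of coordinate projections (Dasgupta & Gupta, 2003) gives

$$\hat\nu\in e^{\pm\tau}\nu \tag{12}$$

except with probability $2e^{-\Omega(\lambda)}\le d^{-2}$. Thus (12) holds for all blocks except with probability $1/d$.

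Consider consecutive hubs $h_{t-1},h_t$ of one call, and their code $Z$. Form a binary word by setting bit $b$ to zero exactly when

$$\hat\nu(\pi_{t,b})\in e^{\pm2\tau}\hat\nu(h_{t-1}).$$

Suppose that (12) holds and that $\nu(h_t)\notin e^{\pm4\tau}\nu(h_{t-1})$. If column $b$ of $Z$ is all zeros, then $\pi_{t,b}=h_{t-1}$, and bit $b$ is zero. If it is all ones, then $\pi_{t,b}=h_t$, and bit $b$ is one. So the word is consistent with $Z$.

On the other hand, the word is a fixed function of $u$, and it is computed from $Z$ and independent randomness. Zeroing row $i$ of $Z$ changes at most one row of the table. By privacy and part 2 of Theorem 2.2, the word is traced to $i$ with probability at most $e^2d^{-2}+\delta'$. By part 1, it is consistent with probability at most

$$d^{-2}+\ell(e^2d^{-2}+\delta')\le\ell(9d^{-2}+\delta').$$

Each code creates at least $\ell$ columns of its own, so the values of $\ell$ over all codes sum to at most $d$. Except with probability $10/d+d\delta'$, all consecutive hubs therefore satisfy $\nu(h_t)\in e^{\pm4\tau}\nu(h_{t-1})$.

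On this event, every hub $h$ of a call $\mathsf{Tie}(x,y,\mathcal I)$ satisfies $\nu(h)\in e^{\pm4/\lambda}\nu(x)$. The first argument of each recursive call is a hub of its parent, and the recursion has depth at most $1+\log_2n$. Hence every hub has $\nu(h)\le2\nu(\mathbf0)$.

Every probe has the pattern of a hub. If $\ell>1$, it is the last hub of its recursive call. If $\ell=1$, it equals one of its two adjacent hubs. Thus all atoms have $\nu\le2\nu(\mathbf0)\le2/(0.99d)$.

The nonzero patterns occupy whole atoms inside $G$. The zero blocks inside $G$ have $\hat\nu\le2\nu(\mathbf0)$ by (12). Since $|G|\le d/100$, we conclude that $\sum_{j\in G}u_j^2\le2/99$. Off this event the sum is at most one. □

### 6.3 Reduction from SDP solvers

*Proof of Theorem 1.2.* Let $\mathcal M$ be an $(\epsilon,\delta)$-DP solver. Given a binary table, draw a Haar-distributed orthogonal matrix $U$ and form the commuting projections $H_i=U\operatorname{diag}(a_i)U^\top$. Give $\mathcal M$ exactly $\lfloor1/\epsilon\rfloor$ copies of each matrix

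$$A_i=H_i\quad\text{for covering},\qquad A_i=10I-9H_i\quad\text{for packing}.$$

Thus $N=n\lfloor1/\epsilon\rfloor=\Omega(d^\kappa/(\epsilon\log^2d))$. The hard table has an all-ones column, whose eigenvector gives a feasible solution of trace one. Since $H_i\preceq I\preceq10I-9H_i$, both problems have $\mathsf{OPT}=1$.

Let $X$ be the output. If $X$ is not a nonzero PSD matrix, the solver has already failed, and we replace $X$ by $I$. Sample a unit eigenvector $y$ of $X$ so that $\mathbb E[yy^\top\mid X]=X/\operatorname{Tr}X$, and set $u=U^\top y$.

If $O$ is an orthogonal map acting inside the atoms of the table, then $UO$ is Haar-distributed and produces the same input to $\mathcal M$. Hence $u$ is isotropic. Replacing a row requires $2\lfloor1/\epsilon\rfloor$ insertions and deletions of constraints. By group privacy, the map from the table to $u$ is $(2,15\delta/\epsilon)$-DP.

Let $H=U\operatorname{diag}(\mathbf1_G)U^\top$. For large $d$ and small $c_*$, Lemma 6.2 gives

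$$\mathbb E\,\frac{\langle H,X\rangle}{\operatorname{Tr}X}=\mathbb E\sum_{j\in G}u_j^2\le\frac1{30}.$$

Every $H_i$ satisfies $H_i\preceq H$. By Markov's inequality, with probability at least $2/3$,

$$\langle H_i,X\rangle\le\operatorname{Tr}X/10\qquad\text{for all }i .$$

By averaging, this holds with probability at least $2/3$ for some fixed table and some fixed $U$.

On this event, a covering output with $\operatorname{Tr}X\le3/2$ has $\langle A_i,X\rangle<1/2$ for every $i$. A packing output with $\operatorname{Tr}X\ge1/2$ has $\langle A_i,X\rangle>3/2$ for every $i$. In both cases, the output either misses the objective or violates all $N$ constraints. □

For an eigenvector algorithm, take $X=yy^\top$ in the covering construction. Then $\lambda_{\max}(\sum_iA_i)=N$, while $y^\top(\sum_iA_i)y\le N/10$ with probability at least $2/3$. This is the eigenvector lower bound stated in the introduction.
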